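# The Price of Gradient Allocation: Algorithms and Lower Bounds for Sound Smoothing of Nested Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a single minimum, the sparsemax smoothing of Signal Temporal Logic (STL) robustness puts gradient weight at least $\min\{1,k\Delta/\gamma\}$ on $k$ samples that violate by $\Delta$. We study the cost of extending this guarantee to nested specifications. A smoothing has *order* $r$ if the guarantee holds at the root, counting up to $r$ of the samples that a repair must change. We consider nondecreasing lower approximations with error $\varepsilon$ and an $L$-Lipschitz gradient in the predicate values, for fixed constants with $\varepsilon L\ge1$ and $L\gamma\ge2$. Let $\kappa=\lceil 2r/(L\gamma)\rceil$, and let $S$ be the size of the specification unrolled into a tree. We construct a smoothing of order $r$ that is evaluated to fixed accuracy in $\widetilde O(S^{\kappa+3})$ expected arithmetic operations. Conversely, for $\kappa\ge2$ and every $\delta>0$, evaluating any smoothing of order $r$ to a small fixed accuracy needs $S^{\kappa-1-\delta}$ gates in the worst case. This bound is unconditional for graphs of binary nondecreasing gates, a class that does not include our algorithm. It holds for all Boolean circuits unless formula satisfiability has circuits exponentially smaller than exhaustive search. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time smoothing with fixed constants has the guarantee for all $k$ and all specifications.

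## I. Introduction

A solver that follows the gradient of a smoothed STL robustness acts only on the samples to which that gradient gives weight. Damera, Matheu, Baras and Belta [1] therefore replace each minimum and maximum by a sparsemax operator with three properties. It lies at most $\gamma/2$ below the extremum, its gradient is $1/\gamma$-Lipschitz, and $k$ extreme children that lie $\Delta$ beyond the rest receive weight at least $\min\{1,k\Delta/\gamma\}$. These bounds are independent of the horizon, but they concern one node. With two nested operators the weight on the violating samples can be zero (Section VI). We ask whether some other smoothing has all three properties at the root, and at what cost.

Consider a robot that must serve a list of requests. Each request can be served at several samples, and one sample can serve several requests. The natural counterpart of $k$ is the number of samples that a repair must change, and finding it is a set cover problem. This does not by itself make smoothing hard. The guarantee is only a lower bound on the weight, so a smoothing that cannot find the smallest repair may simply give more weight than required. Indeed, the exact robustness gives weight one to a violating sample wherever it is negative and differentiable.

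We show that bounded error and bounded curvature together remove this option. Excess weight lowers the smoothed value on nearby satisfying trajectories, and the error bound limits how often that can happen. After a suitable initial segment, every smoothing must distinguish small repairs from large ones. Our contributions are as follows, with $r$, $\kappa$ and $S$ as in the abstract.

**1) A smoothing of every order.** For $\varepsilon L\ge1$ and $L\gamma\ge2$, every specification has a smoothing of order $r$ that is evaluated to fixed accuracy in $\widetilde O(S^{\kappa+3})$ expected arithmetic operations (Theorems 1 and 2, Corollary 1).

**2) Lower bounds for all smoothings.** Given advice that is independent of the instance, one evaluation of any smoothing of order $r$ solves a gap covering problem (Theorem 3). For $\kappa\ge2$, the worst-case exponent is therefore at least $\kappa-1$. This is unconditional for graphs of binary nondecreasing gates. For Boolean circuits it assumes that formula satisfiability needs essentially exhaustive search, even nonuniformly (Theorem 4).

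**3) The limit of the sparsemax guarantee.** With fixed constants, the guarantee for all $k$ cannot be extended to all specifications in polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Corollary 2). It can be extended when the operands of every minimum read disjoint leaves, as in both examples of [1] (Section VI).

## II. Related Work

The log-sum-exp (LSE) [3], softmax-mean [4], generalized-mean [5] and sparsemax [1] measures replace the extrema of a specification one at a time. The allocation requirement originates in [1], and [2] uses the resulting sparse derivatives in second-order solvers. Optimal smoothings of a single maximum are characterized in [6]. We know of no earlier computational lower bound for gradient allocation.

The Lasry–Lions envelope [7] smooths any Lipschitz function with constants independent of the dimension. Black-box algorithms cannot efficiently do the same [8]–[10]. Those bounds hide the function behind an oracle, whereas a specification is given explicitly.

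Our construction evaluates the envelope over the relaxations of Fiorini, Huynh and Weltge [11], which simplify a hierarchy of Bienstock and Zuckerberg [12]. The smoothness argument is that of [7], and Proposition 1 adapts the induction of [11, Theorem 4]. We add that the relaxed envelope keeps its error bound, and that the level of the relaxation becomes the order of allocation.

The new step in the lower bounds is Theorem 3, which passes from analytic requirements to a discrete problem. Its use of advice recalls Ko's argument for P-selective sets [15]. The discrete tools are known. Proposition 2 is a variant of Marx's gap construction by hashing [16]. Proposition 3 applies the bottleneck method of Haken and Cook [17] and Jukna [18] to Andreev's function [19]. We prove the forms we need.

We do not use the Exponential Time Hypothesis, which has been reported refuted. An exponential improvement over exhaustive search is listed as open even for CNF formulas of unrestricted width [20], [21]. Our assumption is weaker than that one in allowing general formulas, and stronger in concerning circuits.

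## III. Problem Formulation

### A. Specifications and distance to satisfaction

We use the sampled semantics of [1] in negation normal form. A specification $\phi$ gives an acyclic graph of minima and maxima. Its $n$ leaves are pairs of a literal and a sample, and we treat their values $x\in\mathbb R^n$ as independent coordinates. The specifications in our lower bounds contain no negation.

Duplicating shared nodes turns the graph into a tree $\mathcal T$ whose $S\ge n$ leaves carry labels in $[n]$. At a fixed nesting depth of temporal operators, $S$ is polynomial in the horizon and the length of $\phi$.

A set $A\subseteq[n]$ is *satisfying* if $\phi$ holds when exactly the leaves in $A$ are true. The robustness is $\rho(x)=\max_A\min_{i\in A}x_i$, where $A$ ranges over satisfying sets. Define

$$D_r(x)=\min_{A\text{ satisfying}}\ \max_{C\subseteq A,\ |C|\le r}\ \sum_{i\in C}(-x_i)_+ .\tag{1}$$

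Thus $D_1=(-\rho)_+$ is the depth of the violation, and $D_\infty$ is the $\ell_1$ distance to satisfaction. If every repair must raise at least $k$ leaves by at least $\Delta$, then $D_r\ge\min\{k,r\}\Delta$.

### B. Three requirements at the root

For a differentiable $f$, the weight on the violating leaves is $W(x)=\sum_{i:\,x_i<0}\partial_if(x)$.

**Definition 1.** An *$(\varepsilon,L,\gamma)$-smoothing of order $r$* is a differentiable function $f$, nondecreasing in every leaf, such that

- (R1) $\rho-\varepsilon\le f\le\rho$;
- (R2) $W\ge\min\{1,D_r/\gamma\}$;
- (R3) $\nabla f$ is $L$-Lipschitz in the Euclidean norm.

It has *full order* if this holds with $r=\infty$.

The sparsemax minimum of [1] can be written as

$$Q^-_\gamma(x)=\max_\theta\Big[\theta-\frac1{2\gamma}\sum_i(\theta-x_i)_+^2\Big]-\frac\gamma2 .\tag{2}$$

Its weights $(\theta-x_i)_+/\gamma$ sum to one. If $\theta\le0$ they all lie on violating leaves, and otherwise each violating leaf receives at least $-x_i/\gamma$. It is therefore a $(\gamma/2,1/\gamma,\gamma)$-smoothing of full order of one minimum.

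### C. Cost of evaluation

Besides general algorithms and circuits, we consider *monotone graphs*. Their inputs are leaf values and constants, and each gate is an arbitrary nondecreasing real function of at most two earlier values. Such a graph need not resemble the specification. An LSE or an average of $m$ children takes $O(m)$ gates. By (2) and its dual, $O(m)$ gates also approximate a sparsemax node on bounded inputs to any fixed accuracy.

**Problem 1.** Fix $\varepsilon$, $L$, $\gamma$ and $r$. Find the least exponent $c$ such that every specification has an $(\varepsilon,L,\gamma)$-smoothing of order $r$ that can be evaluated to each fixed accuracy at cost $S^{c+o(1)}$.

## IV. A Smoothing of Every Order

### A. Fractional satisfying sets

Following [11], let $P_0=[0,1]^n$ and obtain $P_r$ from $\mathcal T$ as follows. A leaf labeled $i$ receives the set $\{s\in P_{r-1}:s_i=1\}$. A minimum receives the intersection of its children's sets, and a maximum receives the convex hull of their union. The polytope at the root is $P_r$.

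**Proposition 1 (Relaxation).** *The polytope $P_r$ contains $\mathbf 1_A$ for every satisfying $A$. Every $s\in P_r$ and $y\ge0$ satisfy $s^\top y\ge D_r(-y)$.*

*Proof.* By induction on $r$ and over the tree, $\mathbf 1_A$ lies in the set of every node that $A$ makes true.

For the inequality, write $d_r(y)=D_r(-y)$ and use induction on $r$, starting from $d_0=0$. Put $t=d_1(y)$. Fix $i$ with $y_i\ge t$, and let $y'$ be $y$ with entry $i$ set to zero. We claim that

$$y_i+d_{r-1}(y')\ge d_r(y).\tag{3}$$

Let $A$ attain $d_{r-1}(y')$, and let $a$ be the $r$-th largest entry of $y'$ on $A$, or zero if there is none. If $a\le y_i$, any sum of at most $r$ entries of $y$ on $A$ is at most the left side of (3). If $a>y_i$, the left side is at least $rt\ge d_r(y)$. This proves (3).

A point $s\in P_{r-1}$ with $s_i=1$ has $s^\top y=y_i+s^\top y'$. Hence the half-space $s^\top y\ge d_r(y)$ contains the set of every leaf with $y_i\ge t$. Declare exactly these leaves false. A false minimum has a false child, and a false maximum has only false children, so the half-space contains the set of every false node. The root is false by the definition of $t$. ∎

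### B. The envelope

For $r\ge1$ define

$$R_{\theta,s}(\xi)=\theta-\frac1{4\varepsilon}\sum_is_i(\theta-\xi_i)_+^2,\qquad R(\xi)=\max_{\theta\in\mathbb R,\ s\in P_r}R_{\theta,s}(\xi),$$

$$f_r(x)=\min_\xi\Big[R(\xi)+\frac{\|\xi-x\|^2}{2\varepsilon}\Big]-\varepsilon .\tag{4}$$

**Theorem 1 (Allocation at the root).** *For every specification, $f_r$ is an $(\varepsilon,1/\varepsilon,2\varepsilon)$-smoothing of order $r$. Its gradient lies in the simplex, and*

$$W(x)\ge\min\Big\{1,\ \frac1{2\varepsilon}\min_{s\in P_r}s^\top(-x)_+\Big\}.\tag{5}$$

*Proof.* Rescale so that $\varepsilon=1$.

*Error.* Apply Proposition 1 to $y_i=(\theta-\xi_i)_+^2$ and use $D_r\ge D_1$. This gives

$$R_{\theta,s}(\xi)\le\theta-\tfrac14(\theta-\rho(\xi))_+^2\le\rho(\xi)+1 .$$

So the maximum defining $R$ is attained, and taking $\xi=x$ in (4) gives $f_r\le\rho$. Next take $\theta=\rho(x)$ and $s=\mathbf 1_A$, where $A=\{i:x_i\ge\rho(x)\}$. Then $R(\xi)\ge\rho(x)-\|\xi-x\|^2/4$ for every $\xi$. Hence $R\ge\rho$ and $f_r\ge\rho-1$.

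*Smoothness.* Since $s_i\le1$, each $R_{\theta,s}+\|\cdot\|^2/4$ is convex. Thus $\Phi=R+\|\cdot\|^2/2$ is $\frac12$-strongly convex, and $f_r(x)=\|x\|^2/2-\Phi^*(x)-1$. It follows that $\nabla f_r(x)=x-\xi$, where the minimizer $\xi$ satisfies $x\in\partial\Phi(\xi)$. For two points, strong convexity gives $(x-x')^\top(\xi-\xi')\ge\|\xi-\xi'\|^2/2$. Expanding the square yields $\|(x-\xi)-(x'-\xi')\|^2\le\|x-x'\|^2$.

*Allocation.* Put $p=x-\xi$. The maximizing pairs $(\theta,s)$ stay in a compact set near $\xi$. By the subdifferential formula for a maximum, $p$ is a convex combination of the vectors

$$p^{\theta,s}_i=\tfrac12s_i(\theta-\xi_i)_+$$

over the pairs that attain $R(\xi)$. Optimality in $\theta$ says that each of these vectors sums to one. So $p$ lies in the simplex, and $\xi\le x$.

Consider the weight of one such vector on the violating leaves. If $\theta\ge0$, it is at least $s^\top(-x)_+/2$. If $\theta<0$, every leaf with $x_i\ge0$ has $\xi_i\ge-p_i$, and hence $p_i^{\theta,s}\le p_i/2$. The weight on the violating leaves is then at least $1-(1-W)/2$. Averaging gives

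$$W\ge\min\Big\{\tfrac12\min_{s\in P_r}s^\top(-x)_+,\ \tfrac12(1+W)\Big\}.$$

This implies (5), and Proposition 1 gives (R2). ∎

Since $f_r(x+t\mathbf 1)=f_r(x)+t$, the same bound holds with any level in place of zero. This covers the formulation by gaps in [1].

### C. Evaluation

We use the following result of Dong, Lee and Ye [14, Theorem 1.1]. Consider a linear program with $N$ variables, cost vector $y$, equality constraints of full row rank, and box bounds of diameter $B$. Suppose that some feasible point is at distance at least one from every bound. Suppose also that the graph joining constraints that share a variable is given with a tree decomposition of width $\omega$. Then, for $0<\delta\le1/2$, a feasible point within $\delta\|y\|B$ of the optimum is found in expected time $\widetilde O(N\omega^2\log(B/\delta))$.

**Theorem 2 (Evaluation).** *For $0<\eta\le1$, the value $f_r(x)$ can be computed within $2\eta\varepsilon$, and its gradient within $4\sqrt\eta$, from $O(\eta^{-3})$ linear programs of size $O(nS^r)$. The expected number of arithmetic operations is $\widetilde O(\eta^{-3}S^{r+3})$, where logarithms of $S^r$, $1/\eta$ and $2+\|x\|/\varepsilon$ are suppressed.*

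*Proof.* Let $\varepsilon=1$. We first minimize $s^\top y$ over $P_r$ for $y\ge0$.

Make $\mathcal T$ binary, which does not change $P_r$. Attach a copy of $\mathcal T$ to every leaf, $r-1$ times in succession. The new tree has fewer than $T=2S^r$ nodes. For each of its leaves $v$, let $A(v)$ collect the labels on the path to $v$. Intersection with a face of the cube commutes with intersections and convex hulls inside the cube. Therefore $P_r$ results from placing $\{s\in[0,1]^n:s\ge\mathbf 1_{A(v)}\}$ at these leaves.

As in disjunctive programming [13], give each node nonnegative variables $\lambda_v\in\mathbb R$ and $s_v\in\mathbb R^n$. Impose $\lambda_{\rm root}\ge1$ and

$$\begin{aligned}
&s_v\ge\lambda_v\mathbf 1_{A(v)}&&\text{at a leaf},\\
&\lambda_c\ge\lambda_v,\quad s_v\ge s_c&&\text{for each child $c$ of a minimum},\\
&\lambda_c+\lambda_{c'}\ge\lambda_v,\quad s_v\ge s_c+s_{c'}&&\text{at a maximum with children $c,c'$}.
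\end{aligned}$$

By induction, $(\lambda_v,s_v)$ extends to a solution on its subtree exactly when $s_v\ge\lambda_vs$ for some $s$ in the set of $v$. At a minimum, the entrywise maximum of a point from each child's set lies in both sets, since they are closed upward in the cube. At a maximum, $\lambda_c$ and $\lambda_{c'}$ give the convex combination. Minimizing $s_{\rm root}^\top y$ therefore solves our problem. An optimum exists with all variables in $[0,1]$, and capping any feasible $s_{\rm root}$ at one gives a point of $P_r$.

Add slack variables, which gives full row rank, and bound all variables by $(T+2)^2$. Set $\lambda_v=2+\mathrm{depth}(v)$, and set each entry of $s_v$ to $T+2$ times the size of the subtree of $v$. This point is feasible and at distance at least one from every bound. Grouping the constraints of each node with those of its parent gives a tree decomposition of width $O(n)$. By [14], additive error $\eta$ costs $\widetilde O(n^3S^r)$ operations.

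Now let $\Psi(\xi)=R(\xi)+\|\xi-x\|^2/2$. Its minimizer $\xi^*$ lies in the unit ball about $x$. Every maximizing pair at $\xi$ has $\theta\ge R(\xi)\ge\rho(\xi)$ and

$$2=\sum_is_i(\theta-\xi_i)_+\ge\theta-\rho(\xi).$$

Solve the linear program for each $\theta$ on a grid of spacing $\eta$ in $[\rho(\xi),\rho(\xi)+2]$. Rounding $\theta$ down loses at most $\eta$. The best pair therefore gives a convex minorant $R_{\theta,s}+\|\cdot-x\|^2/2$ of $\Psi$ that is within $2\eta$ of $\Psi$ at $\xi$. Since $\|p^{\theta,s}\|^2\le\theta-R_{\theta,s}(\xi)\le4$, its gradient has norm at most 3 when $\xi$ is in the ball.

Run $\lceil9/\eta^2\rceil$ projected subgradient steps on the ball with these gradients. By the standard regret bound, the smallest minorant value at an iterate is at most $\Psi(\xi^*)+\eta$. It is also at least $\Psi(\xi^*)-2\eta$. The corresponding iterate has $\Psi(\xi)\le\Psi(\xi^*)+3\eta$, so strong convexity gives $\|\xi-\xi^*\|^2\le12\eta$. ∎

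**Corollary 1 (Upper bound).** *Let $\varepsilon L\ge1$, $L\gamma\ge2$ and $\kappa=\lceil2r/(L\gamma)\rceil$. Every specification has an $(\varepsilon,L,\gamma)$-smoothing of order $r$ that is evaluated to fixed accuracy in $\widetilde O(S^{\kappa+3})$ expected arithmetic operations.*

*Proof.* Take $f_\kappa$ with error parameter $1/L$. Since $\kappa\le r$, we have $D_\kappa\ge(\kappa/r)D_r$, and hence $LD_\kappa/2\ge D_r/\gamma$. ∎

## V. Lower Bounds

### A. Exhausting the error budget

Let $g(u,z)$ be a formula built by $\wedge$ and $\vee$ from *choice variables* $u$ and *instance bits* $z$, with $|g|$ occurrences of variables. Let $\operatorname{cost}(z)$ be the least number of true choice variables that satisfy $g(\cdot,z)$, or $\infty$ if no assignment does.

Fix integers $k,r\ge1$ with $\sigma=1-kL\gamma/(2r)>0$, and put

$$\Delta=\frac\gamma r,\quad \tau=\frac\sigma{4kL},\quad \Gamma=1+\sqrt{2L\varepsilon},\quad N=\Big\lceil\frac{64\Gamma^2k}{\sigma^2}\Big\rceil,\quad M=\Big\lceil\frac{8\varepsilon}{\sigma\tau}+\frac{16\varepsilon}{\sigma\Delta}\Big\rceil .\tag{6}$$

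Write $\Lambda_j=\{\tau,0,-\Delta,\dots,-j\Delta\}$.

Let $\chi$ be the disjunction of $N$ copies of $g$. Each copy has its own predicates for the choice variables. Each instance bit is replaced by a conjunction of $r$ new predicates, common to all copies. Define

$$\phi_g=\mathbf G_{[0,M]}\,\chi,\qquad\text{so that}\qquad S\le(M+1)Nr|g| .\tag{7}$$

**Theorem 3 (One evaluation decides the gap).** *Let $f$ be any $(\varepsilon,L,\gamma)$-smoothing of order $r$ of $\phi_g$. There are a number $a$ and a map $z\mapsto b(z)\in\Lambda_M^n$, each entry of which is constant or of the form $-\Delta(1-z_i)$, such that*

$$\operatorname{cost}(z)\ge r\ \Rightarrow\ f(b(z))\le a,\qquad\quad \operatorname{cost}(z)\le k\ \Rightarrow\ f(b(z))\ge a+\frac{\sigma\Delta}4 .$$

*Proof.* For a unit vector $e$ and $t>0$, (R1) and (R3) give

$$t\,e^\top\nabla f(x)-Lt^2/2\le f(x+te)-f(x)\le t+\varepsilon .$$

Taking $t=\sqrt{2\varepsilon/L}$ shows that $\|\nabla f\|\le\Gamma$.

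*The initial segment.* Call the leaves at one sample a row. For $0\le j\le M$, let $\mathcal X_j$ consist of the points of $\Lambda_j^n$ in which row 0 is zero, rows $1,\dots,j$ satisfy $\chi$, and all later entries equal $\tau$. These sets are finite, nonempty and increasing in $j$, and $\rho=0$ on each.

The numbers $a_j=\min_{\mathcal X_j}f$ are therefore nonincreasing and lie in $[-\varepsilon,0]$. Choose $j<M$ with

$$a_j-a_{j+1}\le\varepsilon/M .\tag{8}$$

Choose $X\in\mathcal X_j$ with $f(X)=a_j$, and set $a=a_j-\Delta/2$. These choices do not depend on $z$.

*The test point.* Let $B$ consist of the following leaves of row $j+1$: all choice leaves, and the $r$ leaves of each bit with $z_i=0$. For $t\in[0,\Delta]$, obtain $x(t)$ from $X$ by lowering every negative entry by $t$, and by setting row $j+1$ to $-t$ on $B$ and to zero elsewhere. Put $b=b(z)=x(\Delta)$.

*Large cost.* Suppose that $\operatorname{cost}(z)\ge r$. A set with fewer than $r$ leaves of $B$ leaves every zero bit false, and makes fewer than $r$ choice variables true in each copy. It is not satisfying. Hence $D_r(x(t))\ge rt$ and $W(x(t))\ge t/\Delta$.

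For $t>0$ the moving entries are exactly the negative ones, so $\frac{d}{dt}f(x(t))=-W(x(t))$. Since $x(0)\le X$,

$$f(b)\le a_j-\int_0^\Delta\frac t\Delta\,dt=a .$$

*Small cost.* Suppose that $\operatorname{cost}(z)\le k$. Each of the $N$ copies contains a set of at most $k$ choice leaves that, when raised to zero, make row $j+1$ satisfy $\chi$. These sets are disjoint, so the partial derivatives of $f$ at $b$ sum to at most $\Gamma\sqrt{kN}$ over their union. For one of them, $C$, the function $\psi(t)=f(b+t\mathbf 1_C)$ therefore has

$$\psi'(0)\le\Gamma\sqrt{k/N}\le\sigma/8 .$$

Its derivative is $kL$-Lipschitz.

The point $b+\Delta\mathbf 1_C$ lies in $\mathcal X_{j+1}$, and $b+(\Delta+\tau)\mathbf 1_C\le X$. Thus $\psi(\Delta)\ge a_{j+1}$ and $\psi(\Delta+\tau)\le a_j$. By (8),

$$\psi'(\Delta)\le\frac\varepsilon{M\tau}+\frac{kL\tau}2\le\frac\sigma4 .$$

On each half of $[0,\Delta]$, bound $\psi'$ from its value at the nearer endpoint. Using $kL\Delta/2=1-\sigma$, we obtain

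$$\psi(\Delta)-\psi(0)\le\frac\Delta2\big(\psi'(0)+\psi'(\Delta)\big)+\frac{kL\Delta^2}4\le\frac{3\sigma\Delta}{16}+\frac{(1-\sigma)\Delta}2 .$$

Finally, $\psi(\Delta)\ge a_j-\sigma\Delta/16$ by (6) and (8). Hence $f(b)=\psi(0)\ge a_j-\Delta/2+\sigma\Delta/4$. ∎

**Remark 1.** The condition $L\gamma\ge2$ in Corollary 1 is necessary. If $L\gamma<2$, take $k=r$ and $g=u_1\wedge\dots\wedge u_r$. The two conclusions of Theorem 3 contradict each other, so $\phi_g$ has no such smoothing.

**Corollary 2 (Full order).** *Suppose that, for some constants $\varepsilon,L,\gamma$, every specification has a smoothing of full order that can be evaluated within $\eta$ in time polynomial in $S$, $1/\eta$ and the bit length of $x$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Enlarge the constants to rationals and fix an integer $C\ge\max\{2,L\gamma\}$. Given a set system and an integer $k$, it is NP-hard to distinguish whether $k$ sets cover the universe or every cover needs at least $Ck$ sets [22].

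Let $z_{ei}$ state that element $e$ lies in set $i$, and take $g=\bigwedge_e\bigvee_i(z_{ei}\wedge u_i)$ and $r=Ck$. Then $\sigma\ge1/2$, $\Delta=\Theta(1/k)$ and $M,N=O(k)$. By Theorem 3, one evaluation within $\sigma\Delta/10$ decides the instance. The advice consists of $j$, $X$ and a rounding of $a$, for each size of the system and each $k$. ∎

### B. From satisfiability to a gap in cost

To locate the exponent we need a gap construction that adds almost no size.

**Proposition 2 (Gap).** *Fix $k,r\ge1$. Let $h(w,z)$ be a satisfiable formula built by $\wedge$ and $\vee$ from the literals of $w\in\{0,1\}^m$ and from unnegated bits $z$. There is a formula $g(u,z)$ with $|g|\le2^{m/k}|h|\,O(m^r)$ such that $\operatorname{cost}(z)\le k$ if $h(\cdot,z)$ is satisfiable, and $\operatorname{cost}(z)\ge r$ otherwise.*

*Proof.* Pad $w$ and split it into $k$ blocks of $d=\lceil m/k\rceil$ bits. Introduce a choice variable $u_{i,\omega}$ for each block $i$ and each $\omega\in\{0,1\}^d$.

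For $J\subseteq[d]$ with $|J|\le r$ and $\pi\in(\{0,1\}^J)^k$, form $h_{J,\pi}$ from $h$ as follows. Replace each literal of block $i$ by the disjunction of those $u_{i,\omega}$ for which $\omega$ makes the literal true and $\omega|_J=\pi_i$. Set

$$g=\bigwedge_J\bigvee_\pi h_{J,\pi},$$

and simplify away empty disjunctions. The size is at most $(d+1)^r2^{rk}2^d|h|$.

If $w=(\omega_1,\dots,\omega_k)$ satisfies $h(\cdot,z)$, make the $k$ variables $u_{i,\omega_i}$ true. For every $J$, the choice $\pi_i=\omega_i|_J$ then satisfies $h_{J,\pi}$.

Conversely, suppose that fewer than $r$ true choice variables satisfy $g$. Some set $J$ of at most $r$ coordinates separates their distinct strings, since we can add coordinates one at a time, each splitting a class. Take $\pi$ with $h_{J,\pi}$ true. In each block, at most one true variable agrees with $\pi$. Let $w$ consist of these strings, filled in arbitrarily where there is none. A substituted disjunction is true only if its literal is true under $w$, so $h(w,z)=1$. ∎

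### C. The exponent

For a power of two $q$, index bits by $\mathbb F_q^2$. Let $\mathrm{POLY}_K(z)=1$ if the ones of $z$ contain the graph of a polynomial of degree less than $K$.

**Proposition 3 (Bottleneck bound).** *Fix $K\ge2$. Consider a monotone graph whose inputs are nondecreasing functions of single bits. If its output is strictly larger on every input with $\mathrm{POLY}_K=1$ than on every input with $\mathrm{POLY}_K=0$, then it has $\Omega_K(q^K)$ gates.*

*Proof.* Let $q$ be large. Let $\mathcal U$ be the $q^K$ indicator vectors of polynomial graphs, and let $\mathcal V=\mathrm{POLY}_K^{-1}(0)$. If bits are zero independently with probability $q^{-1/2}$, then $\mathcal V$ has probability at least $1-q^Ke^{-\sqrt q}\ge1/2$.

Visit the gates in order, deleting members of $\mathcal U$ and $\mathcal V$ so that every input and every visited gate $y$ has two properties.

1. Each $\alpha\in\mathcal U$ has a set of fewer than $K$ ones that contains a zero of every $\beta\in\mathcal V$ with $y(\beta)<y(\alpha)$.
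2. Each $\beta\in\mathcal V$ has a set of fewer than $2K$ zeros that contains a one of every $\alpha\in\mathcal U$ with $y(\alpha)>y(\beta)$.

The inputs have both properties with sets of size at most one, and deletions preserve them.

At a new gate $y$, let $\mathcal U'$ be the members that violate property 1. Suppose that $|I|<K$ and that some members of $\mathcal U'$ equal one on $I$. Take such a member $\alpha$ with least $y(\alpha)$. Since $I$ fails for $\alpha$, some $\beta\in\mathcal V$ equals one on $I$ and has $y(\beta)<y(\alpha)$.

Each of these members exceeds $\beta$ at $y$, and hence at one of the arguments of $y$. By property 2 at those arguments, each has a one in a fixed set of at most $4K$ zeros of $\beta$. That set is disjoint from $I$. Branching $K$ times from $I=\emptyset$ gives at most $(4K)^K$ sets of size $K$ such that each member of $\mathcal U'$ equals one on one of them. At most one polynomial graph passes through $K$ given points, so $|\mathcal U'|\le(4K)^K$.

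Symmetrically, each violator of property 2 is zero on one of at most $(2K)^{2K}$ sets of size $2K$. These violators have probability at most $(2K)^{2K}q^{-K}$. Delete both groups.

If $\mathcal V$ ends empty, there are at least $q^K/(2(2K)^{2K})$ gates. Otherwise, property 2 at the output shows that every remaining polynomial graph meets a fixed set of fewer than $2K$ points. At most $2Kq^{K-1}$ remain, so there are at least $(q^K-2Kq^{K-1})/(4K)^K$ gates. ∎

**Theorem 4 (Lower bound on the exponent).** *Fix positive rationals $\varepsilon,L,\gamma$ and an integer $r$ with $\kappa=\lceil2r/(L\gamma)\rceil\ge2$, and take $k=\kappa-1$ in (6). Assign to each specification any $(\varepsilon,L,\gamma)$-smoothing of order $r$. Say that a computation evaluates it if its error on $\Lambda_M^n$ is at most $\sigma\Delta/10$.*

*(a) For every $\delta>0$, there are specifications with arbitrarily large $S$ for which every monotone graph that evaluates the smoothing has at least $S^{\kappa-1-\delta}$ gates.*

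*(b) If Boolean circuits of size $O(S^c)$ evaluate the smoothings, then satisfiability of Boolean formulas with $m$ variables and length $\ell$ has circuits of size $2^{cm/(\kappa-1)}\ell^{O(1)}$. Hence $c\ge\kappa-1$ unless that problem has circuits of size $2^{(1-\delta)m}\ell^{O(1)}$ for some $\delta>0$.*

*Proof.* We have $\sigma>0$, and the quantities in (6) are constants. For $h$ as in Proposition 2, Theorem 3 gives a specification with $S\le2^{m/k}|h|\,O(m^r)$. Substituting $b(z)$ and comparing one evaluation with a constant decides whether $h(\cdot,z)$ is satisfiable.

(a) Let $w$ consist of the $m=K\log_2q$ coefficient bits of a polynomial, and take

$$h=\bigwedge_{t\in\mathbb F_q}\ \bigvee_{t'\in\mathbb F_q}\big(z_{tt'}\wedge[w(t)=t']\big).$$

The bracket is a conjunction of $\log_2q$ parity conditions, each with a formula of size $O(m^2)$. Satisfiability of $h(\cdot,z)$ is $\mathrm{POLY}_K(z)$, which depends on all $q^2$ bits. Thus $q^2\le S\le q^{K/k+3}$ for large $q$.

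The entries of $b(z)$ are nondecreasing functions of single bits, so Proposition 3 gives at least $q^{K-1}$ gates for large $q$. Choose $K$ with $(K-1)/(K/k+3)\ge k-\delta$.

(b) A formula of length $\ell$ can be converted in polynomial time into an equivalent one of depth $O(\log\ell)$ [23]. Push negations to the inputs. By duplicating subformulas, pad the result to a complete binary tree of alternating $\wedge$ and $\vee$ that depends only on $\ell$.

At each leaf $e$ of this tree put $\bigvee_l(z_{e,l}\wedge l)$, where $l$ ranges over the $2m$ literals. This gives one formula $h$ of size $\ell^{O(1)}$, from which a suitable $z$ selects any given formula. Hardwire the constants of Theorem 3, with the threshold rounded. ∎

At the constants of Theorem 1 we have $\kappa=r$, so the lower and upper exponents are $r-1$ and $r+3$.

## VI. Examples

### A. Two nested sparsemax operators

Take $\mathbf G_{[0,8]}(\mu_1\vee\mu_2)$ with the operators of [1] and parameter $\gamma$ at every node. Give the predicates the values $(-\gamma/8,-\gamma/8)$ at sample 0 and $(0,-\gamma)$ at the other eight samples. The exact robustness is $-\gamma/8$.

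The smoothed disjunction equals $-\gamma/8$ at sample 0. At the other samples it equals $-\gamma/4$ and gives no weight to $\mu_2$. The outer minimum has threshold $-\gamma/8$, so it gives no weight to sample 0. Hence $W=0$, and the composed robustness does not have order one for any constants.

### B. Specifications with disjoint conjuncts

Suppose that the operands of every minimum read disjoint sets of leaves. Each intersection in the definition of $P_1$ is then a product of polytopes on disjoint coordinates. By induction, $P_1$ is the convex hull of the indicators of satisfying sets. By (5), $f_1$ has full order, and Theorem 2 evaluates it in time polynomial in $S$ and $1/\eta$.

This class includes the preceding example, an until of two distinct predicates, and $\mathbf F\mathbf G\mu$. It also includes the unicycle and manipulator specifications of [1]. The hard specifications of Section V therefore rely on conjuncts that share leaves.

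## VII. Conclusion

The allocation guarantee of sparsemax extends to the root of every specification, with constants independent of horizon and depth. For $\varepsilon L\ge1$ and $L\gamma\ge2$, counting up to $r$ violating samples costs at most $\widetilde O(S^{\kappa+3})$ expected operations at fixed accuracy. For $\kappa\ge2$, the worst-case exponent is at least $\kappa-1$ for monotone graphs, and conditionally for all circuits.

These results have limits. Our algorithm is not a monotone graph, so we do not show that the unconditional bound is nearly attained within that model. Its cost is counted in arithmetic operations, and we have not implemented it. The hard specifications have large Boolean parts, so they say nothing about one fixed specification at growing horizons. Smoothness is measured in the predicate values, and $W$ includes every negative leaf, whether or not a cheapest repair changes it. It remains open whether order one can be evaluated in time polynomial in the shared evaluation graph when the temporal nesting depth is unbounded.

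## References

[1] S. S. Damera, R. Matheu, J. S. Baras, and C. Belta, "SparseMax-dSTL: Sound robustness with horizon-independent gradient allocation for temporal logic trajectory optimization," arXiv:2610.23837, 2026.

[2] S. S. Damera, R. Matheu, J. S. Baras, and C. Belta, "Specification-aware sparse differentiation: Planning under signal temporal logic with sparsemax robustness," arXiv:2611.29346, 2026.

[3] Y. V. Pant, H. Abbas, and R. Mangharam, "Smooth operator: Control using the smooth robustness of temporal logic," in *Proc. IEEE CCTA*, 2017.

[4] Y. Gilpin, V. Kurtz, and H. Lin, "A smooth robustness measure of signal temporal logic for symbolic control," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[5] N. Mehdipour, C.-I. Vasile, and C. Belta, "Generalized mean robustness for signal temporal logic," *IEEE Trans. Autom. Control*, vol. 70, 2025.

[6] T. Samakhoana and B. Grimmer, "The optimal smoothings of sublinear functions and convex cones," arXiv:2508.06681, 2025.

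[7] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

[8] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," arXiv:2104.06763, 2021.

[9] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, "Deterministic nonsmooth nonconvex optimization," arXiv:2302.08300, 2023.

[10] G. Kornowski, "The exponential price of determinism in nonsmooth nonconvex optimization," arXiv:2609.23837, 2026.

[11] S. Fiorini, T. Huynh, and S. Weltge, "Strengthening convex relaxations of 0/1-sets using Boolean formulas," arXiv:1711.01358, 2017.

[12] D. Bienstock and M. Zuckerberg, "Subset algebra lift operators for 0-1 integer programming," *SIAM J. Optim.*, vol. 15, 2004.

[13] E. Balas, "Disjunctive programming," *Ann. Discrete Math.*, vol. 5, 1979.

[14] S. Dong, Y. T. Lee, and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path," arXiv:2011.05365, 2021.

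[15] K.-I. Ko, "On self-reducibility and weak P-selectivity," *J. Comput. Syst. Sci.*, vol. 26, 1983.

[16] D. Marx, "Completely inapproximable monotone and antimonotone parameterized problems," *J. Comput. Syst. Sci.*, vol. 79, 2013.

[17] A. Haken and S. A. Cook, "An exponential lower bound for the size of monotone real circuits," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[18] S. Jukna, "Combinatorics of monotone computations," *Combinatorica*, vol. 19, 1999.

[19] A. E. Andreev, "On a method for obtaining lower bounds for the complexity of individual monotone functions," *Soviet Math. Dokl.*, vol. 31, 1985.

[20] MIT Hardness Group et al., "ETH is dead, long live SH," arXiv:2611.02650, 2026.

[21] M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi, "After ETH: Foundations of subexponential parameterized algorithms," arXiv:2612.03668, 2026.

[22] M. Bellare, S. Goldwasser, C. Lund, and A. Russell, "Efficient probabilistically checkable proofs and applications to approximation," in *Proc. ACM STOC*, 1993.

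[23] P. M. Spira, "On time-hardware complexity tradeoffs for Boolean functions," in *Proc. 4th Hawaii Int. Conf. System Sciences*, 1971.
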